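# A Sharp Tail Threshold for Online Learning of Computable Functions with Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how heavy the tail of a distribution on $\mathbb N$ can be if a computable online learner, given i.i.d. instances, is to predict every total computable function with finitely many errors almost surely. Wu and Santhanam (2021) achieved this with a distribution that decays faster than every computable rate. For every non-increasing distribution $p$ with full support, we show that some distribution within constant factors of $p$ permits such learning if and only if an explicit family of series converges. Power laws are impossible, log-normal tails are possible, and masses of order $x^{-c\ln x/\ln\ln x}$ are possible exactly when $c>1/2$.

When the series converge, one fixed polynomial time learner can learn any countable class after an arbitrarily small relative perturbation of $p$. We also show that an upper bound on the masses guarantees learnability by itself exactly when it decays faster than every computable rate.

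**Keywords:** Online Learning, Finite Error, Computable Learner, Heavy Tails

## 1. Introduction

Let $\mathcal C$ be the class of total computable functions from $\mathbb N$ to $\{0,1\}$. Nature fixes $h\in\mathcal C$ and presents instances one at a time, and a learner guesses each label before it is revealed. Since $\mathcal C$ is countable, trying its members in turn leads to finitely many errors. But this strategy is not an algorithm. If the instances arrive in the order $1,2,3,\dots$, no algorithm succeeds, because the function that contradicts all of its guesses is computable. See Barzdiņš and Freivalds (1972) and Zeugmann and Zilles (2008) for the resulting theory.

Wu and Santhanam (2021, Theorem 17) found that random sampling can remove this obstacle. They constructed a distribution with infinite support under which a computable learner almost surely makes finitely many errors on each $h\in\mathcal C$. New instances are so rare under their distribution that the learner eventually has time to run the program of any target between them. The masses therefore decay faster than every computable rate, and one might expect such decay to be unavoidable. This paper determines how much decay is needed.

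Later work on computable online learning treats adversarial instances (Hasrati and Ben-David, 2023; Delle Rose et al., 2025; Kalociński and Steifer, 2025). Lu (2024) studies non-uniform online learning without requiring computable learners, and Soloveichik (2008) learns $\mathcal C$ to a prescribed accuracy from random examples. We know of no earlier improvement on the decay used by Wu and Santhanam, and of no tail condition that rules out learning for non-computable distributions.

Our positive result stores information in the distribution, which is an old idea. The bias of a coin can serve as an oracle or as advice (Santos, 1971; Ord and Kieu, 2004; Aaronson and Drucker, 2011), and Medvedev et al. (2026) encode a circuit in a target-dependent training distribution. Here one distribution must serve all targets, and the learner has no time to run their programs. We therefore transmit their values, quickly enough to stay ahead of the instances forever. Our negative result shows that when this cannot be done, no other method works.

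**Characterization** For a non-increasing distribution $p$, put
$$I(t)=\sum_x\log_2(1+tp(x)).$$
This measures how many bits $t$ samples can reveal about a distribution comparable to $p$. Up to constants it is the redundancy of an envelope class in universal compression (Acharya et al., 2014), although we will not use that fact. We show that some distribution comparable to $p$ makes $\mathcal C$ computably learnable if and only if
$$\sum_x p(x)\,I^{-1}(kx)<\infty\quad\text{for all }k\in\mathbb N .$$
Neither distribution is assumed to be computable.

**The critical tail** The criterion forces
$$p(x)\le x^{-(1/2-o(1))\ln x/\ln\ln x},$$
and the constant $1/2$ is optimal. In particular, no distribution with masses of order $x^{-a}$ works, whatever information its digits contain.

**Decay alone** We also characterize the $p$ for which *every* distribution bounded by a multiple of $p$ works. For this stronger guarantee, decay faster than every computable rate is necessary.

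## 2. Problem setup

Throughout, $\mathbb N=\{1,2,\dots\}$ and $\log$ has base 2. A learner is a map
$$\Phi:(\mathbb N\times\{0,1\})^*\times\mathbb N\to\{0,1\}.$$
It is *computable* if a Turing machine computes it on all inputs. Instances $X_1,X_2,\dots$ are drawn i.i.d. from $\mu$. At step $n$, the learner receives $(X_t,h(X_t))_{t<n}$ and $X_n$, and it errs if its output differs from $h(X_n)$.

**Definition 1** *A learner* eas-learns *(eventually almost surely learns) a class $\mathcal H$ w.r.t. $\mu$ if, for each $h\in\mathcal H$, it errs finitely often with probability 1. We call $\mu$* favorable *if some computable learner eas-learns $\mathcal C$ w.r.t. $\mu$.*

When $\mu$ has full support, requiring the learner to halt everywhere is no restriction. Inconsistent histories can be recognized, and every consistent history has positive probability for some target in $\mathcal C$.

A *profile* is a non-increasing distribution $p$ with full support on $\mathbb N$. We write $\mu\asymp p$ if $p/C\le\mu\le Cp$ for some constant $C\ge1$. For a profile $p$, define
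$$\bar p(y)=\sum_{x>y}p(x),\qquad \kappa(t)=\sum_x\min\{1,tp(x)\},\qquad I(t)=\sum_x\log(1+tp(x)).$$
The function $I$ is an increasing concave bijection of $[0,\infty)$, so $I(ct)\le cI(t)$ for $c\ge1$. Since $I(t)\ge m\log(tp(m))$ for every $m$, we have $\log t=o(I(t))$. Let $T=I^{-1}$.

**Definition 2** *A profile $p$ is* admissible *if $\sum_x p(x)T(kx)<\infty$ for every $k\in\mathbb N$.*

**Lemma 3** *Let $p$ be a profile and let $X_1,X_2,\dots$ be i.i.d. from $\mu\asymp p$. Then $p$ is admissible iff $X_n=o(I(n))$ almost surely. In that case $\kappa(t)=o(I(t))$, and $I(ct)/I(t)\to1$ for every $c>0$.*

**Proof** We have
$$\sum_{n\ge1}\bar p(I(n)/k)=\sum_xp(x)\,\#\{n\ge1:n<T(kx)\},$$
which differs from $\sum_xp(x)T(kx)$ by at most 1. Also, $\Pr(X_n>I(n)/k)$ is within constant factors of $\bar p(I(n)/k)$. The two Borel–Cantelli lemmas give the equivalence.

If $p$ is admissible, the terms $\bar p(I(n)/k)$ are non-increasing and summable, hence $o(1/n)$. So for every $k$,
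$$\kappa(n)\le I(n)/k+n\bar p(I(n)/k)=I(n)/k+o(1).$$
As $\kappa(t)\le2\kappa(\lfloor t\rfloor)$ for $t\geq 1$, we get $\kappa=o(I)$. Finally, $I(2t)-I(t)\le2\kappa(t)$ term by term, and the last claim follows by monotonicity. ■

We combine learners by the rule of Wu and Santhanam (2021, Lemma 4), which we need in a pathwise form.

**Lemma 4** *Given learners $\Phi_1,\Phi_2,\dots$, define the score of $e$ to be $e$ plus the number of errors of $\Phi_e$ so far. At step $n$, let $\Phi$ follow the first $e\le n$ of least score. On any labeled sequence where some $\Phi_e$ errs finitely often, so does $\Phi$.*

**Proof** Suppose $\Phi_t$ errs $s$ times. From step $t$ on, the chosen index has score at most $s+t$. Thus only indices $e\le s+t$ are chosen, and each causes at most $s+t$ further errors. ■

## 3. Characterization

The following is our main result.

**Theorem 5** *There is a polynomial time learner $\Phi^*$ such that, for every profile $p$, the following are equivalent.*

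*(a) $p$ is admissible.*

*(b) Some $\mu\asymp p$ is favorable.*

*(c) For every countable $\mathcal H\subset\{0,1\}^{\mathbb N}$ and every $\delta>0$, there is a distribution $\mu$ with $|\mu(x)-p(x)|\le\delta p(x)$ for all $x$, such that $\Phi^*$ eas-learns $\mathcal H$ w.r.t. $\mu$.*

Running time is measured in the length of the learner's input, including the history. Clearly (c) implies (b). We prove that (b) implies (a) in Section 4, and that (a) implies (c) in Section 5. First we work out what the criterion says about tails.

**Corollary 6** *If a favorable $\mu$ satisfies $\mu\asymp p$ for some profile $p$, then*
$$\mu(x)\le x^{-(1/2-o(1))\ln x/\ln\ln x}.$$

**Proof** By Theorem 5, $\sum_xp(x)T(x)<\infty$. Hence $p(x)\le1/T(x)$ and $T(y)\bar p(y)\le1$ for large $x$ and $y$. Put $t=T(y)$. Splitting the sum that defines $I(yt)$ at $y$, we get for large $y$
$$I(yt)\le y\log y+I(t)+2yt\bar p(y)\le y\log y+3y\le2y\ln y .$$
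Thus $T(2y\ln y)\ge yT(y)$. For $g(u)=\ln T(e^u)$, this reads $g(u+\ln(2u))\ge g(u)+u$.

Fix $0<c<1/2$ and let $\psi(u)=cu^2/\ln u$. For large $u$,
$$\psi(u+\ln(2u))-\psi(u)=(2c+o(1))u\le u.$$
So $g-\psi$ is non-decreasing along the sequence $u_{m+1}=u_m+\ln(2u_m)$, started at a large $u_0$. Since $g$ is increasing and $\psi(u_{m+1})/\psi(u_m)\to1$, we obtain $g\ge(1-o(1))\psi$. The claim follows from $p(x)\le e^{-g(\ln x)}$ on letting $c\uparrow1/2$. ■

For regular profiles, admissibility can be read off from the local power law exponent.

**Proposition 7** *Let $\alpha:[1,\infty)\to(1,\infty)$ be non-decreasing, and let $p(x)$ be proportional to $\exp(-\int_1^x\alpha(z)\,dz/z)$.*

1. *If $\alpha(x)\le\ln x/\ln\ln x$ for all large $x$, then $p$ is not admissible.*
2. *If $\alpha(x)\ge\gamma\ln x/\ln\ln x$ for some $\gamma>1$ and all large $x$, then $p$ is admissible.*

**Proof** Extend $p$ to real arguments by the same formula. For the first part, take $x$ large and put $a=\alpha(x)$ and $y=x/a$. The ratio $p(z)/p(y)$ is at most $(y/z)^a$ for $z\le y$, and at most $(y/z)^{\alpha(1)}$ for $z>y$. Therefore
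$$I(1/p(y))\le\sum_{z\le y}\big(1+a\log(y/z)\big)+2\sum_{z>y}(y/z)^{\alpha(1)}=O(ay)=O(x).$$
For a large enough fixed $k$ and all large $x$, this gives
$$p(x)T(kx)\ge p(x)/p(y)\ge a^{-a}\ge1/x,$$
so the series diverges.

For the second part, put $y=\lceil x\ln\ln x/\ln x\rceil$. From $I(t)\ge y\log(tp(y))$ we get $T(kx)\le2^{kx/y}/p(y)$. So for each fixed $k$,
$$p(x)T(kx)\le2^{kx/y}(y/x)^{\alpha(y)}\le x^{-\gamma+o(1)},$$
which is summable. ■

**Example 1** *The tail $x^{-c\ln x/\ln\ln x}$ has local exponent*
$$\alpha(x)=\frac{2c\ln x}{\ln\ln x}\Big(1-\frac1{2\ln\ln x}\Big)$$
*for large $x$. Changing $\alpha$ on a bounded interval does not affect the order of $p$. Theorem 5 and Proposition 7 thus give the third row below, and the other rows follow in the same way.*

| Order of $\mu(x)$ | Is some such $\mu$ favorable? |
|---|---|
| $x^{-a}$, $a>1$ | no |
| $\exp(-(\ln x)^\beta)$, $1<\beta<2$ | no |
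| $x^{-c\ln x/\ln\ln x}$, $c>0$ | iff $c>1/2$ |
| $\exp(-c(\ln x)^2)$, $c>0$ | yes |
| $\exp(-x^\beta)$, $\beta>0$ | yes |

**Remark 8** *Favorability is invariant under computable permutations of $\mathbb N$. Any computable distribution with full support becomes comparable to a profile after such a permutation: its tails are computable, so we can sort rational approximations of its masses that are accurate within a factor 2. The criterion therefore also covers these distributions.*

*Some assumption on the placement of the masses is needed. By diagonalizing over nested infinite sets, we find an infinite set on which every $h\in\mathcal C$ is eventually constant. Any distribution on this set is favorable, by Lemma 4 applied to the two learners that memorize old labels and guess a constant on new instances.*

## 4. Heavy tails

In this section we prove that (b) implies (a). The hard targets must be computable, so their construction cannot refer to $\mu$. We first remove the learner's dependence on the order of the sample, and then diagonalize against all histograms at once.

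A *histogram* is a nonzero, finitely supported map $\nu:\mathbb N\to\{0,1,2,\dots\}$. Let $N_n$ be the histogram of $X_1,\dots,X_n$. A learner is *symmetric* if its output does not depend on the order of the history.

**Lemma 9** *If $\mu$ is favorable, then a symmetric computable learner eas-learns $\mathcal C$ w.r.t. $\mu$.*

**Proof** Let $\Phi$ witness favorability. Let $\Psi$ output the majority prediction of $\Phi$ over all permutations of the history, with ties resolved as 0. Fix $h\in\mathcal C$, and let $B_m$ be the event that $\Phi$ errs after step $m$.

The $\sigma$-algebras $\mathcal E_n=\sigma(N_n,X_{n+1},X_{n+2},\dots)$ decrease with $n$. Given $\mathcal E_n$, the order of the first $n$ instances is uniform. So if $\Psi$ errs at step $n+1>m$, then $\Pr(B_m\mid\mathcal E_n)\ge1/2$.

By reverse martingale convergence, these conditional probabilities converge almost surely to a variable of mean $\Pr(B_m)$. By Markov's inequality, $\Psi$ errs infinitely often with probability at most $2\Pr(B_m)$, which tends to 0 as $m\to\infty$. ■

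For a histogram $\nu$, let $u_1(\nu)<u_2(\nu)<\cdots$ be the points outside its support, and put
$$L(\nu)=\max\operatorname{supp}\nu+\sum_x\log(1+\nu(x)).$$
Then $L(\nu)\ge2$. Grouping histograms by their largest point gives
$$\sum_\nu4^{-L(\nu)}\le\sum_{M\ge1}4^{-M}(\pi^2/6)^M<1.\tag{1}$$

**Lemma 10** *Let $\Psi$ be symmetric and computable, and let $k\ge8$. There are $h_1,\dots,h_k\in\mathcal C$ with the following property. For every histogram $\nu$ and integer $s>32L(\nu)/k$, there are at least $ks/4$ pairs $(i,l)$ with $i\le k$ and $l\le s$ such that $\Psi$, given the sample $\nu$ labeled by $h_i$, mispredicts $h_i(u_l(\nu))$.*

**Proof** First choose all bits $h_i(x)$ independently and uniformly. Let $B(\nu,s)$ be the event that the property fails for $(\nu,s)$. Given the bits on the support of $\nu$, the $ks$ error indicators are independent fair bits. Hoeffding's inequality gives $\Pr(B(\nu,s))\le e^{-ks/8}$, and so
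$$\sum_{s>32L(\nu)/k}\Pr(B(\nu,s))\le2e^{-4L(\nu)}\le2\cdot16^{-L(\nu)}.$$
By (1), the histograms with $L(\nu)\ge\ell$ contribute at most $2\cdot4^{-\ell}$ in total. In particular, the sum over all $(\nu,s)$ is at most $1/8$.

We now avoid these events computably, by the usual diagonalization against a computable martingale (Schnorr, 1971). List the bits in the order $h_1(1),\dots,h_k(1),h_1(2),\dots$. For a finite prefix $\sigma$, put
$$W(\sigma)=\sum_{\nu}\ \sum_{s>32L(\nu)/k}\Pr(B(\nu,s)\mid\sigma).$$
Each event is decidable from finitely many bits, uniformly in $(\nu,s)$. Conditioning on $\sigma$ multiplies probabilities by at most $2^{|\sigma|}$, and the finitely many histograms with $L(\nu)<\ell$ can be listed. The tail bounds above therefore let us compute $W(\sigma)$ to any precision.

Since $W(\sigma)$ is the average of $W(\sigma0)$ and $W(\sigma1)$, we can computably choose the $m$th bit so that $W$ increases by at most $2^{-m-1}$. Then $W\le5/8$ on every chosen prefix. If the resulting sequence belonged to some $B(\nu,s)$, a long enough prefix would have $W\ge1$. ■

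**Proof of Theorem 5, (b) ⇒ (a)** Let $\mu$ be favorable with $p/C\le\mu\le Cp$, and take $\Psi$ from Lemma 9. Let $M_n=\max_{t\le n}X_t$, let $K_n$ be the number of distinct instances among the first $n$, and let $L_n=L(N_n)$. Put $R_n=l$ if $X_{n+1}=u_l(N_n)$, and $R_n=0$ if $X_{n+1}$ has appeared before. By Lemma 3, it suffices to prove that $M_n=o(I(n))$ almost surely.

*Step 1: $R_n=o(L_n)$ almost surely.* Fix $k\ge8$ and take $h_1,\dots,h_k$ from Lemma 10. For a histogram $\nu$, let $s_0=\lfloor32L(\nu)/k\rfloor$, and let $e_l$ be the fraction of indices $i$ for which $h_i(u_l)$ is mispredicted. Then $\sum_{l\le s}e_l\ge(s-s_0)_+/4$ for all $s$. Since $p(u_l)$ decreases to 0, summation by parts gives
$$\sum_l\mu(u_l)e_l\ \ge\ \frac1C\sum_s\big(p(u_s)-p(u_{s+1})\big)\sum_{l\le s}e_l\ \ge\ \frac1{4C}\sum_{l>s_0}p(u_l)\ \ge\ \frac1{4C^2}\sum_{l>s_0}\mu(u_l).$$
Taking $\nu=N_n$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$, we obtain
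$$\Pr(R_n>32L_n/k\mid\mathcal F_n)\le4C^2\Pr(\Psi\text{ errs on some }h_i\text{ at step }n+1\mid\mathcal F_n).$$

Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15) states that, almost surely, events $E_{n+1}\in\mathcal F_{n+1}$ occur finitely often iff $\sum_n\Pr(E_{n+1}\mid\mathcal F_n)<\infty$. So the right side above is almost surely summable. A second application shows that $R_n\le32L_n/k$ eventually. This holds for every $k\ge8$.

*Step 2: the size of the histogram.* For a finite set $S$, we have $\mathbb E\prod_{x\in S}N_n(x)\le\prod_{x\in S}n\mu(x)$. Expanding the product, we get for any fixed $c\ge1$
$$\mathbb E\prod_x(1+cN_n(x))\le\prod_x(1+cn\mu(x))\le2^{CI(cn)}.$$
By Markov's inequality and Borel–Cantelli, almost surely for all large $n$,
$$K_n\log(1+c)\le\sum_x\log(1+cN_n(x))\le CI(cn)+2\log n\le2CI(cn).\tag{2}$$

*Step 3: few points below the maximum are unseen.* Their number is $G_n=M_n-K_n$. Let $\tau+1\le n$ be the step at which the value $M_n$ first appeared. Almost surely $\tau\to\infty$ as $n\to\infty$. Points unseen at time $n$ were unseen at time $\tau$, so $G_n\le R_\tau$. Since $L_n$ is non-decreasing, Step 1 gives $G_n=o(L_n)$. By (2) with $c=1$, eventually $L_n\le G_n+4CI(n)$. Hence $G_n=o(I(n))$.

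*Step 4: few points are seen.* Let $Y_n$ count the $t\in(n,2n]$ with $X_t>M_n$. If $Y_n\ge y$, then the $y$ largest of $X_1,\dots,X_{2n}$, with ties broken at random, all lie in the second half. By exchangeability this has probability $\binom ny/\binom{2n}y\le2^{-y}$. So $Y_n=O(\log n)$ almost surely, and
$$K_{2n}-K_n\le G_n+Y_n=o(I(n)).$$
Fix $m$. Applying this bound $m$ times, and then (2) with $c=2^m$, gives
$$K_{2^mn}\le K_n+o(I(2^mn))\le\big(2C/m+o(1)\big)I(2^mn).$$
Rounding a large integer up to a multiple of $2^m$ at most doubles $I$. Thus $\limsup_n K_n/I(n)\le4C/m$ for every $m$. We conclude that $M_n=K_n+G_n=o(I(n))$ almost surely. ■

## 5. Light tails

We now prove that (a) implies (c). Fix an admissible $p$, a class $\mathcal H=\{h_1,h_2,\dots\}$ and, without loss of generality, $\delta\le1/2$.

We write the values of the $h_i$ into the base 4 digits of the numbers $\sqrt{\mu(x)}$. Square roots are convenient because $n$ samples estimate each of them to accuracy about $n^{-1/2}$. The learner does not know $p$, so each message will also say where the next one is stored.

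We use asymptotically good codes (Justesen, 1972; Spielman, 1996) in the following form, obtained by padding. There are an integer $A\ge1$, a constant $\rho\in(0,1]$ and polynomial time algorithms Enc and Dec such that, for every power of two $m$, Enc maps $\{0,1\}^m$ to $\{0,1\}^{Am}$, and $\mathrm{Dec}(w)=z$ whenever $w$ differs from $\mathrm{Enc}(z)$ in at most $\rho m$ positions.

**Cells** Let $\eta=\delta p(1)/3$. For $x\ge2$, let $j_x$ be the least integer $j$ with $4^{1-j}\le\eta\sqrt{p(x)}$. Then $j_x\ge2$, and $j_x$ is non-decreasing in $x$.

A *cell of level $j$* is a pair $(j,x)$ with $x\ge2$ and $j\ge j_x$. The cells of level $j$ correspond to an initial segment of $\{2,3,\dots\}$ whose length is non-decreasing in $j$. This length is at most $16^{j-1}$, because each such $x$ has $p(x)\ge16^{1-j}$. Let $S_j\le16^j$ be the number of cells of level at most $j$.

Given a bit $b(j,x)$ for every cell, define
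$$a_x=4^{1-j_x}\big\lfloor4^{j_x-1}\sqrt{p(x)}\big\rfloor+\sum_{j\ge j_x}2b(j,x)4^{-j},\qquad\mu(x)=a_x^2\quad(x\ge2),$$
and give the remaining mass to $x=1$. Then $|a_x-\sqrt{p(x)}|\le\eta\sqrt{p(x)}$. It follows that $|\mu(x)-p(x)|\le3\eta p(x)$ for $x\ge2$, and that $|\mu(1)-p(1)|\le3\eta$. So $\mu$ is a distribution with $|\mu-p|\le\delta p$, whatever the bits are.

**Lemma 11** *For all large $j$, we have $S_j\ge I(16^j)/5$.*

**Proof** Put $s=\eta^216^{j-1}$. Minimality of $j_x$ gives $sp(x)<16^{j-j_x+1}$. So each $x\ge2$ contributes at least $\frac14\log_+(sp(x))$ cells to $S_j$, where $\log_+=\max\{\log,0\}$. Using $\log(1+u)\le\log_+u+2\min\{1,u\}$ and Lemma 3, we get
$$4S_j\ge I(s)-2\kappa(s)-\log_+s=(1-o(1))I(16^j).\qquad■$$

To *read* the cell $(j,x)$ from the first $n$ instances, put $\hat a_x=\sqrt{N_n(x)/n}$ and output
$$\big\lfloor(4^j\hat a_x+1/2)/2\big\rfloor\bmod2 .$$
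Since $4^ja_x\in4\mathbb Z+2b(j,x)+[0,2/3]$, the output equals $b(j,x)$ whenever $|\hat a_x-a_x|\le4^{-j}/2$.

**Frames** Order the cells by level, and within a level by $x$. For $r\ge1$, the *frame* $F_r$ consists of the cells in positions $A2^r+1,\dots,A2^{r+1}$. Let $D=\lceil8A/\rho\rceil$. The *reading time* of $F_r$ is $n_r=D\,16^{j}$, where $j$ is the largest level in $F_r$.

**Lemma 12** *For any choice of bits, almost surely, for all large $r$, at most $\rho2^r$ cells of $F_r$ are misread from the first $n_r$ instances.*

**Proof** Write $n=n_r=D16^j$. Let $V$ be the set of $x$ that occur in $F_r$, and let $v=|V|\le A2^r$. For $x\in V$ we have $\mu(x)\ge16^{1-j}/2$, so $n\mu(x)\ge1$. Put
$$\chi=\sum_{x\in V}\frac{(N_n(x)-n\mu(x))^2}{n\mu(x)}\ \ge\ n\sum_{x\in V}(\hat a_x-a_x)^2 .$$
If the cell $(j-i,x)$ is misread, then $4\cdot16^j(\hat a_x-a_x)^2>16^i\ge i+1$. Hence $4\cdot16^j(\hat a_x-a_x)^2$ bounds the number of misread cells of $F_r$ at $x$. In total at most $4\chi/D\le\rho\chi/(2A)$ cells are misread.

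Write $\chi=\|\xi_1+\dots+\xi_n\|^2/n$, where
$$\xi_t(x)=\frac{1\{X_t=x\}-\mu(x)}{\sqrt{\mu(x)}},\qquad x\in V.$$
These vectors are i.i.d. and centered. Their covariance matrix is $\Sigma=\mathrm{Id}-aa^{\top}$ with $a=(a_x)_{x\in V}$, whose eigenvalues lie in $[0,1]$. Thus $\mathbb E\chi\le v$.

Moreover, $\|\xi_1\|^2$ is at most $1/\mu(X_1)$ if $X_1\in V$, and at most 1 otherwise. So $\mathbb E\|\xi_1\|^4\le1+nv$. The variables $\|\xi_t\|^2$ and $\langle\xi_s,\xi_t\rangle$, $s<t$, are pairwise uncorrelated, and therefore
$$\operatorname{Var}\chi\le\frac{\mathbb E\|\xi_1\|^4}{n}+2\operatorname{tr}\Sigma^2\le4v .$$
Chebyshev's inequality gives $\Pr(\chi>2A2^r)\le4/(A2^r)$. This is summable in $r$, so Borel–Cantelli completes the proof. ■

**Proof of Theorem 5, (a) ⇒ (c)** We first choose the bits. The first $m$ cells are determined by the initial level $j_2$ and the list of how many of them lie on each level from $j_2$ on. This list sums to $m$ and is non-decreasing except for its last entry. It therefore has $O(\sqrt m)$ runs of equal values, and a self-delimiting run-length description takes $O(\sqrt m\log m)$ bits.

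Let $d_r$ be this description for $m=A2^{r+1}$. It determines $r$, $F_r$ and $n_r$, and it depends only on $p$ and $\delta$. Define a message $z_r\in\{0,1\}^{2^r}$ as follows.

1. The first half holds $d_{r+1}$, padded with zeros. For the finitely many $r$ where this does not fit, it holds only zeros.
2. The second half holds the tables $h_i(1),\dots,h_i(2^{r-1-i})$ for $i=1,\dots,r-1$, followed by a zero.

Write $\mathrm{Enc}(z_r)$ into $F_r$, and zeros into the first $2A$ cells. This defines $\mu$.

For a binary string $d$ and $i\in\mathbb N$, the learner $\Phi_{d,i}$ acts as follows on a history of length $n$ and an instance $x$.

1. Take $d$ as the current description.
2. Check that the current description is well formed, describes at most $n$ cells, and has reading time at most $n$. After the first pass, also check that its frame index is one more than the previous index. If a check fails, go to step 4.
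3. Read the frame from the initial part of the history given by its reading time, and apply Dec. Take the next description from the first half of the result, and return to step 2.
4. Output entry $x$ of table $i$ in the last decoded message, or 0 if there is no such entry.

This takes time polynomial in $|d|$, $\log i$ and the input length. Let $\Phi^*$ combine these learners by Lemma 4, under a standard enumeration of the pairs $(d,i)$. Then $\Phi^*$ runs in polynomial time and does not depend on $p$, $\delta$ or $\mathcal H$.

Let the target be $h_i$. By Lemma 12, almost surely there is an $r_0$ such that, for all $r\ge r_0$, the frame $F_r$ is decoded correctly and $z_r$ contains $d_{r+1}$. Fix such a sample sequence on which also $X_n=o(I(n))$, as Lemma 3 allows.

For large $n$, let $j$ be maximal with $D16^j\le n$, and let $r$ be maximal with $A2^{r+1}\le S_j$. On the history of length $n$, all checks pass for the frames $F_{r_0},\dots,F_r$. So the last message decoded by $\Phi_{d_{r_0},i}$ is $z_{r'}$ for some $r'\ge r$. By Lemmas 11 and 3,
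$$2^r>\frac{S_j}{4A}\ge\frac{I(16^j)}{20A}\ge\frac{I(n)}{40A}.$$
This learner is therefore correct on every $x\le2^{-i-1}I(n)/(40A)$, and eventually $X_{n+1}$ lies in that range. It errs finitely often, and by Lemma 4 so does $\Phi^*$. ■

## 6. Decay alone

The distributions of Section 5 work because of their digits. We now ask when an upper bound on the masses is enough. The first half of the next theorem is essentially the argument of Wu and Santhanam (2021, Theorem 17). The second half shows that its hypothesis cannot be weakened.

**Theorem 13** *Let $p$ be a profile. If $p(x)t(x)\to0$ for every computable $t:\mathbb N\to\mathbb N$, then every distribution $\mu=O(p)$ is favorable. Otherwise, some profile $\mu=O(p)$ is not favorable.*

**Proof** At step $n$, let $\Phi_e$ run the $e$th Turing machine on the current instance for $n$ steps, and output 0 if it gives no binary answer. Suppose this machine computes the target, with running time $t(x)$. Then $x^2t(x)$ is computable, so under the first hypothesis
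$$\sum_n\Pr(t(X_n)>n)\le\sum_x\mu(x)t(x)<\infty .$$
Borel–Cantelli and Lemma 4 show that $\mu$ is favorable.

If the hypothesis fails, there is a non-decreasing computable $t$ with $p(x)\ge1/t(x)$ for infinitely many $x$. For each such $x$, the set $Q=\{y:p(y)\ge1/t(2y)\}$ contains all integers in $[x/2,x]$. Let $v(y)$ be the exponent of 2 in $y$. Since $Q$ contains arbitrarily long intervals, $v$ takes every value infinitely often on $Q$.

Let $q_0,q_1,\dots$ effectively list the finitely supported rational distributions, and let $U_y$ be uniform on $\{1,\dots,y\}$. Put
$$w_y=2^{-y}/t(2y),\qquad q^y=(1-w_y)q_{v(y)}+w_yU_y .$$
Start with $\mu_0=U_1$ and $n_0=1$. At stage $s\geq 1$, choose $y_s\in Q$ beyond the support of $\mu_{s-1}$, with $q_{v(y_s)}=\mu_{s-1}$ and
$$w_{y_s}\le\frac{2^{-s}}{12\max_{s'<s}n_{s'}}.$$
Set $\mu_s=q^{y_s}$. Choose $n_s$ so that $n_s$ draws from $\mu_s$ contain $y_s$ with probability at least $11/12$.

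The $\mu_s$ converge to a distribution $\mu$ whose total variation distance from $\mu_s$ is at most $1/(12n_s)$. This $\mu$ is a mixture of $U_1,U_{y_1},U_{y_2},\dots$ with positive weights, so it is a profile. For $x\ge2$,
$$\mu(x)\le\sum_{s:\,y_s\ge x}w_{y_s}\le\sum_{s:\,y_s\ge x}2^{-y_s}p(y_s)\le p(x).$$

Given a computable learner $\Phi$, define $h(y)$ by recursion on $y$. If $q_{v(y)}$ is not supported below $y$, put $h(y)=0$. Otherwise, under $q^y$, all instances before the first appearance of $y$ are smaller than $y$, so their labels are already defined. The waiting time for $y$ is geometric with a known parameter. We can thus compute, within $1/6$, the probability that $\Phi$ predicts 1 at that first appearance. Choose $h(y)$ so that this prediction is wrong with probability at least $1/3$. The resulting $h$ is computable.

Let $E_s$ be the event that $y_s$ appears within $n_s$ steps and $\Phi$ errs at its first appearance. Its probability is at least $1/4$ under $\mu_s$, and hence at least $1/6$ under $\mu$. So with probability at least $1/6$, infinitely many $E_s$ occur and $\Phi$ errs infinitely often. ■

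**Remark 14** *The same argument shows that no computable $\mu$ with full support is favorable. Compute $y_1<y_2<\cdots$ with $\mu([y_{s+1},\infty))\le\mu(y_s)/6$, and let $h$ vanish off this sequence. Choose $h(y_s)$ as above, computing probabilities under $\mu$ as if $h$ vanished at all later points of the sequence. One of those points appears before $y_s$ with probability at most $1/6$, so each $y_s$ causes an error with probability at least $1/6$.*

## 7. Discussion

Random sampling can help a computable learner by providing time and by providing information. Time alone suffices when the masses decay faster than every computable rate. Information extends the range to tails somewhat heavier than the log-normal. The limit is reached when the largest instance stops being negligible compared with the number of bits the sample can reveal.

Theorem 5 classifies orders of magnitude rather than individual distributions. By Remark 14, a computable admissible profile is itself unfavorable, although it has favorable perturbations of arbitrarily small relative size. These perturbations need not be exactly non-increasing. Corollary 6 applies to exactly non-increasing distributions as well, and we leave open whether they can attain the constant $1/2$.
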